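# An Elementary Proof of the Out-of-Sample Guarantee for Robust Inventory Planning and Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yu, Tang, Shi, and Chen (2026) bound the out-of-sample profit of an estimate-then-robustify (ETR) model of inventory and advertising, for an arbitrary parameter estimator. Their proof rests on the Fournier–Guillin theorem on the concentration of empirical measures in Wasserstein distance. We give a short proof that dispenses with this theorem and uses no probabilistic tool beyond the inequalities of Markov, Jensen, and Hoeffding. We test the ETR constraint on distributions in which each sample either stays in place or moves to one common point. The resulting inequality involves a capped profit function, whose level sets are controlled by a finite union bound. This recovers the guarantee under the original assumptions, for every sample size and confidence level, with explicit constants. For a fixed number of products $N$ and a fixed confidence level, it also improves the sampling term from order $S^{-1/(3N)}$ to order $S^{-1/2}\log^{3/2}S$ in the sample size $S$.

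**Key words:** robust satisficing, finite-sample guarantee, sample compression, inventory management

## 1 Introduction

A retailer that plans inventory and advertising from past data faces two sources of error. The coefficients that link ad clicks to demand and returns must be estimated, and the distribution of clicks and shocks must be replaced by a sample. The ETR model of Zhang et al. (2026) responds with a profit target $\tau$ and a fragility $\kappa$. Under any distribution, the estimated profit may fall short of $\tau$ by at most $\kappa$ times the Wasserstein distance to the empirical distribution of clicks and residuals. The main theorem of that paper, Theorem 1, says that the true expected profit is, with high probability, at least $\tau$ minus $\kappa$ times a term accounting for both errors.

The original proof shows that the empirical and true distributions are close in Wasserstein distance. This controls all Lipschitz functions of $3N$ variables at once, and it requires the concentration theorem of Fournier and Guillin (2015). Since the guarantee concerns only the profit, two questions arise:

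- (a) Can the guarantee be proved without Wasserstein concentration?
- (b) Is the exponent $1/(3N)$ in its sampling term necessary?

A routine uniform bound on empirical profits does not answer the first question. Its error scales with the Lipschitz constant of the profit, whereas the theorem requires an error proportional to $\kappa$. The fragility depends on the data and can be much smaller than that constant. We therefore use the ETR constraint to replace the profit by a function whose *size* is proportional to $\kappa$. The level sets of this function are simple enough to handle by counting, and the resulting bound also answers the second question in the negative.

The paper makes two contributions.

1. *A simpler proof.* We prove the full guarantee from one change of variables, one capping step, and an elementary sampling bound (Proposition 1). The only fact about the Wasserstein distance that we use is that pairing the atoms of two empirical distributions bounds it from above.

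2. *A sharper guarantee.* The same argument gives a sampling term of order $S^{-1/2}$ up to a logarithmic factor. It also removes the factor that depends on the size of the true advertising effects (Theorem 1).

### 1.1 Related Work

Three streams of literature bear on this paper: guarantees based on Wasserstein concentration, guarantees that avoid it, and sample compression.

Mohajerin Esfahani and Kuhn (2018) derive finite-sample guarantees for distributionally robust optimization from the Fournier–Guillin theorem. Long et al. (2023) introduce robust satisficing, and Li et al. (2024) analyze it through Wasserstein concentration. Kannan et al. (2024) and Zhu et al. (2024) treat ambiguity sets built from regression residuals. The model and the guarantee studied here are due to Zhang et al. (2026), whose proof is the only earlier one we know. From their work and that of Kannan et al. (2024), we retain the idea of pairing each residual with the true error of the same observation. We also retain their weighted Cauchy–Schwarz estimate of the difference, in the form used by Zhang et al.

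The second stream obtains root-$S$ rates by controlling expected losses directly, and our approach follows that principle. Gao (2023) assumes a transportation-information inequality, which requires a square-exponential moment. Azizian et al. (2023) and Le and Malick (2024) work under compactness assumptions, with constants that depend on the loss class. Closest to our setting, Li et al. (2026) obtain a root-$S$ bound for robust satisficing with a bounded sample space and bounded losses. These results do not cover the present theorem, which allows unbounded decisions and errors, allows tails heavier than Gaussian, and requires constants that do not depend on the costs.

Finally, the counting argument in Proposition 1 is the sample compression argument of Littlestone and Warmuth (1986); see also Floyd and Warmuth (1995) and Graepel et al. (2005). Passing from sets to bounded functions through level sets is likewise classical (Vapnik 1998). Our addition is the capping step that makes these tools apply at the scale of the fragility.

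### 1.2 Notation

We write $[N]=\{1,\dots,N\}$, $(a;b)$ for stacked column vectors, $\odot$ for the componentwise product, and $(\cdot)^+$ for the positive part. For a positive definite matrix $\Sigma$, let $\|b\|_\Sigma=\|\Sigma^{1/2}b\|_2$ for vectors and $\|E\|_\Sigma=\|E\Sigma^{1/2}\|_{\rm F}$ for matrices. The Cauchy–Schwarz inequality gives

$$
\|Eb\|_2\le \|E\|_\Sigma\,\|b\|_{\Sigma^{-1}}. \tag{1}
$$

An unmarked matrix norm is the spectral norm. For $z=(\xi,\underline\epsilon,\epsilon)\in\mathbb R^{3N}$, we set $\|z\|=\|\xi\|_2+\|\underline\epsilon\|_2+\|\epsilon\|_2$. The distributions on $\mathcal Z$ with finite first moment form the set $\mathcal M(\mathcal Z)$. The Wasserstein distance $\Delta(\mathbb P,\mathbb Q)$ is the infimum of $\mathbb E\|z-z'\|$ over couplings of $\mathbb P$ and $\mathbb Q$.

## 2 Inventory Planning and Advertising Problem

We recall the model of Zhang et al. (2026). After observing covariates $(\underline v,v)$, the retailer chooses inventories $x\in\mathcal X\subseteq\mathbb R_+^N$ and advertising decisions $y\in\mathcal Y\subseteq\{0,1\}^N$. The uncertainty $z=(\xi,\underline\epsilon,\epsilon)$ consists of potential ad clicks and two error vectors. As in the original theorem, it takes values in

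$$
\mathcal Z=\mathcal Z_\xi\times\mathbb R^N\times\mathbb R^N,\qquad \mathcal Z_\xi\subseteq\mathbb R^N_+ .
$$

**Assumption 1 (Linear Model).** *For fixed matrices $\underline\Theta=(\underline A,\underline B)$ and $\Theta=(A,B)$, net demand and returns are*

$$
\underline d=\underline\Theta\,(\underline v;\,y\odot\xi)+\underline\epsilon,\qquad r=\Theta\,(v;\,y\odot\xi)+\epsilon. \tag{2}
$$

*The distribution $\mathbb P^\star\in\mathcal M(\mathcal Z)$ of $z$ is the same for all $y$.*

Fix positive vectors of prices $p$, procurement costs $c$, holding costs $h$, backlog penalties $\alpha$, return fees $\gamma$, and costs per click $k$. With $\underline d$ and $r$ as in (2), the profit is

$$
\begin{aligned}
\Pi(\underline\Theta,\Theta,x,y,z)={}&(p-\alpha)^\top\underline d-(\alpha+\gamma)^\top r+(\alpha-c)^\top x-k^\top(y\odot\xi)\\
&-(h+\alpha)^\top(x-\underline d-r)^+ ,
\end{aligned} \tag{3}
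$$

where the covariates are suppressed from the notation.

## 3 Preliminaries

### 3.1 Data and Residuals

The retailer has $S$ observations, with given covariates and advertising decisions $(\hat{\underline v}_s,\hat v_s,\hat y_s)$ and with potential clicks $\hat\xi_s$. The corresponding regressors are $\underline\phi_s=(\hat{\underline v}_s;\hat y_s\odot\hat\xi_s)$ and $\phi_s=(\hat v_s;\hat y_s\odot\hat\xi_s)$.

**Assumption 2 (Data-Generating Process).** *The vectors $z_s=(\hat\xi_s,\underline\epsilon^\dagger_s,\epsilon^\dagger_s)$, $s\in[S]$, and the uncertainty of the coming season are independent draws from $\mathbb P^\star$. The observed outcomes are $\hat{\underline d}_s=\underline\Theta\,\underline\phi_s+\underline\epsilon_s^\dagger$ and $\hat r_s=\Theta\phi_s+\epsilon_s^\dagger$. The matrices $\underline\Sigma=\frac1S\sum_s\underline\phi_s\underline\phi_s^\top$ and $\Sigma=\frac1S\sum_s\phi_s\phi_s^\top$ are positive definite.*

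**Assumption 3 (Light Tails).** *For some $q>1$, we have $\varpi:=\mathbb E_{\mathbb P^\star}[\exp(\|z\|^q)]<\infty$.*

Any estimate $(\hat{\underline\Theta},\hat\Theta)$ produces the residual points

$$
\hat z_s=\big(\hat\xi_s,\ \hat{\underline d}_s-\hat{\underline\Theta}\,\underline\phi_s,\ \hat r_s-\hat\Theta\phi_s\big).
$$

We write $\hat{\mathbb P}$ for the empirical distribution of the $\hat z_s$, and $\mathbb P^\dagger$ for that of the $z_s$.

### 3.2 A One-Sided Sampling Bound

Fix Borel functions $u_1,\dots,u_m:\mathcal Z\to\mathbb R$ that do not depend on the sample. By an *orthant* we mean a set

$$
\{z\in\mathcal Z:\ u_i(z)\ge\theta_i\ \text{ for all } i\in[m]\},\qquad \theta_1,\dots,\theta_m\in[-\infty,\infty].
$$

For $\delta\in(0,1)$, define

$$
t:=\frac{\log(4/\delta)}{S},\qquad
\rho:=\begin{cases}4\sqrt{mt}\,\log^{3/2}(e/t)+2(1+\varpi)t,& t\le1,\\[2pt] 2\big((1+\varpi)t\big)^{1/q},& t>1.\end{cases} \tag{4}
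$$

**Proposition 1.** *Under Assumptions 2 and 3, the following holds with probability at least $1-\delta/2$. For every $\lambda\ge0$ and every $g:\mathcal Z\to\mathbb R$ such that $|g(z)|\le\lambda\|z\|$ on $\mathcal Z$ and all level sets $\{g\ge\theta\}$ are orthants,*

$$
\mathbb E_{\mathbb P^\dagger}[g]\le\mathbb E_{\mathbb P^\star}[g]+\lambda\rho .
$$

*Proof.* Complete proofs of this proposition and of Theorem 1 appear in Appendix EC.1. $\square$

One event serves all pairs $(\lambda,g)$, so both may be chosen after the data are seen.

## 4 Estimate-then-Robustify Model

For a target $\tau$, the model of Zhang et al. (2026) is

$$
\begin{aligned}
\min\ \ &\kappa\\
\text{s.t.}\ \ &\mathbb E_{\mathbb P}\big[\Pi(\hat{\underline\Theta},\hat\Theta,x,y,z)\big]\ge\tau-\kappa\,\Delta(\mathbb P,\hat{\mathbb P})\qquad\forall\,\mathbb P\in\mathcal M(\mathcal Z),\\
&x\in\mathcal X,\quad y\in\mathcal Y,\quad \kappa\ge0 .
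\end{aligned}\tag{ETR}
$$

### 4.1 Finite-Sample Guarantee

For a feasible solution $(\hat x,\hat y,\kappa)$, let $\underline\psi_s=(\underline v;\hat y\odot\hat\xi_s)-\underline\phi_s$ and $\psi_s=(v;\hat y\odot\hat\xi_s)-\phi_s$. The original guarantee involves the quantities

$$
\begin{aligned}
\Gamma_1&=\max\big\{\|\underline\Theta-\hat{\underline\Theta}\|_{\underline\Sigma},\ \|\Theta-\hat\Theta\|_\Sigma\big\},
& R&=\max_{s\in[S]}\big\{\|\underline\psi_s\|_{\underline\Sigma^{-1}}+\|\psi_s\|_{\Sigma^{-1}}\big\},\\
D&=1+\|\underline B\|_{\rm F}+\|B\|_{\rm F},
& L&=\sqrt{\|\underline\Sigma^{-1}\|}+\sqrt{\|\Sigma^{-1}\|},
\end{aligned}
$$

and the sampling term

$$
\Gamma_2=\begin{cases}\omega^{1/(3N)},&\omega\le1,\\ \omega^{1/q},&\omega>1,\end{cases}
\qquad\text{where}\quad \omega=\frac{\log(2\beta_1/\delta)}{\beta_2S}.
$$

There, $\beta_1$ and $\beta_2$ are unspecified positive constants depending only on $q$, $\varpi$, and $N$. We take

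$$
m=4^N+1,\qquad K=32\sqrt m+2(1+\varpi),\qquad \bar q=\max\{3,q\},\qquad \beta_1=2,\qquad\beta_2=K^{-\bar q},
$$

and define $\rho$ by (4) with this $m$.

**Theorem 1 (Out-of-Sample Guarantee).** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. With probability at least $1-\delta/2$, simultaneously for all covariates $(\underline v,v)$, all estimates, all targets $\tau$, and all feasible solutions $(\hat x,\hat y,\kappa)$ of* (ETR),

$$
\mathbb E_{\mathbb P^\star}\big[\Pi(\underline\Theta,\Theta,\hat x,\hat y,z)\big]\ \ge\ \tau-\kappa\big(R\Gamma_1+(1+L\Gamma_1)\rho\big). \tag{5}
$$

*Moreover, $\rho\le\Gamma_2$, and hence on the same event*

$$
\mathbb E_{\mathbb P^\star}\big[\Pi(\underline\Theta,\Theta,\hat x,\hat y,z)\big]\ \ge\ \tau-\kappa\,(D+L\Gamma_1)(R\Gamma_1+D\Gamma_2). \tag{6}
$$

At an optimal solution, (6) is Theorem 1 of Zhang et al. (2026). The stronger inequality (5) does not contain $D$, and $\rho=O(S^{-1/2}\log^{3/2}S)$ for fixed $N$, $\varpi$, and $\delta$.

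To see why the theorem holds, let $f$ be the true profit of the chosen decision and let $\lambda=\kappa(1+L\Gamma_1)$. Take the largest $a$ such that $f(z)\ge a-\lambda\|z\|$ on $\mathcal Z$. The ETR constraint implies that $f$ has sample mean at least $\tau-\kappa R\Gamma_1$ even after it is capped at $a+\lambda\|z\|$. The capped profit lies within $\lambda\|z\|$ of the constant $a$. Its level sets are orthants, because inventory changes only the intercepts of the affine pieces of $f$. Proposition 1 then transfers the bound to the true mean, and removing the cap can only increase that mean.

### 4.2 Comparison with the Wasserstein Argument

The original proof introduces five auxiliary distributions. It passes from errors to outcomes and back with two operator-norm estimates, which produce the two factors of $D$. It then combines the Wasserstein triangle inequality with Theorem 2 of Fournier and Guillin (2015), whose proof involves multiscale dyadic partitions, a decomposition into shells, and Poissonization. Here a single shift of the error coordinates replaces the two changes of variables, and Proposition 1, proved in full below, replaces the concentration theorem.

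**Remark 1 (Using Wasserstein concentration).** The argument is also shorter for a reader who takes the Fournier–Guillin theorem as given, since only Step 1 of Appendix EC.1.2 is then needed. By (EC.4), the function $F(z)=\inf_{w\in\mathcal Z}\{f(w)+\lambda\|w-z\|\}$ is finite and has sample mean at least $\tau-\kappa R\Gamma_1$. It is $\lambda$-Lipschitz and lies below $f$. Thus (5) holds for every sample with $\Delta(\mathbb P^\star,\mathbb P^\dagger)$ in place of $\rho$.

**Remark 2 (The exponent).** The power $S^{-1/2}$ in (5) cannot be improved. Take exact estimates, a fixed decision, and $\tau=\mathbb E_{\mathbb P^\dagger}[f]$. The Lipschitz constant of $f$ is then a feasible $\kappa$, and (5) reads $\mathbb E_{\mathbb P^\dagger}[f]-\mathbb E_{\mathbb P^\star}[f]\le\kappa\rho$. If $f$ has positive variance, the central limit theorem rules out any $\rho=o(S^{-1/2})$.

## 5 Concluding Remarks

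The out-of-sample guarantee for ETR does not require the empirical distribution to be close to the true one in Wasserstein distance. The constraint itself supplies a cap at the scale of the fragility, and the piecewise affine form of the profit reduces the sampling question to finitely many binomial tail bounds.

The improvement in (5) concerns the dependence on $S$. The constant in $\rho$ grows like $2^N$, so we do not claim a numerically small bound for short histories with many products. It would be useful to have an equally short proof with polynomial dependence on $N$, or without the logarithmic factor.

# E-Companion

## EC.1 Proofs

### EC.1.1 Proof of Proposition 1

We use the binomial case of Hoeffding (1963, Theorem 1): if $X$ is binomial with $n\ge1$ trials, then $\Pr[X\ge\mathbb EX+b]\le e^{-2b^2/n}$ for all $b\ge0$.

Set $(T,\nu)=(\log(e/t),1)$ if $t\le1$, and $(T,\nu)=(0,q)$ if $t>1$. Let $W(z)=(\|z\|-T)^+$. Clipping $g$ to $[-\lambda T,\lambda T]$ changes it by at most $\lambda W$, and the clipped function equals $-\lambda T+\int_{-\lambda T}^{\lambda T}\mathbf 1\{g\ge\theta\}\,d\theta$. Therefore

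$$
\mathbb E_{\mathbb P^\dagger}[g]-\mathbb E_{\mathbb P^\star}[g]\ \le\ 2\lambda T\sup_{C\text{ orthant}}\big(\mathbb P^\dagger(C)-\mathbb P^\star(C)\big)+\lambda\big(\mathbb E_{\mathbb P^\dagger}[W]+\mathbb E_{\mathbb P^\star}[W]\big). \tag{EC.1}
$$

*The tail term.* In both cases, $e^{W^\nu}\le1+t\,e^{\|z\|^q}$. This is immediate for $t>1$. For $t\le1$, it follows from $e^W\le1+e^{\|z\|-T}$ and $\|z\|\le1+\|z\|^q$. Hence $\mathbb E_{\mathbb P^\star}[e^{W^\nu}]\le e^{\varpi t}$. Jensen's inequality gives $\mathbb E_{\mathbb P^\star}[W^\nu]\le\varpi t$, and Markov's inequality applied to $\prod_s e^{W(z_s)^\nu}$ gives

$$
\Pr\big[\mathbb E_{\mathbb P^\dagger}[W^\nu]>(1+\varpi)t\big]\le e^{-St}=\delta/4 .
$$

By Jensen's inequality again, with probability at least $1-\delta/4$,

$$
\mathbb E_{\mathbb P^\dagger}[W]+\mathbb E_{\mathbb P^\star}[W]\le2\big((1+\varpi)t\big)^{1/\nu}. \tag{EC.2}
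$$

If $t>1$, then $T=0$ and the proof is complete.

*The orthant term.* Let $t\le1$ and $\eta=\sqrt{mtT}$. We claim that the supremum in (EC.1) is at most $2\eta$ with probability at least $1-\delta/4$. We may assume $\eta<1$. Since $St\ge1$ and $T\ge1$,

$$
m/S\le\eta^2\le\eta,\qquad m\log S=m\big(\log(St)+T-1\big)\le mStT=S\eta^2 .
$$

For $j\in[S]^m$, let $C_j$ be the orthant with thresholds $\theta_i=u_i(z_{j_i})$. It suffices to consider these orthants. Indeed, if an orthant $C$ contains no sample, then $\mathbb P^\dagger(C)=0$. Otherwise, let $z_{j_i}$ minimize $u_i$ among the samples in $C$. Then $C_j\subseteq C$, and the two sets contain the same samples.

Fix $j$ and condition on the samples that it indexes. These determine $C_j$ and contribute at most $m/S\le\eta$ to $\mathbb P^\dagger(C_j)$. The number of other samples in $C_j$ is binomial, with at most $S$ trials and success probability $\mathbb P^\star(C_j)$. Hoeffding's inequality therefore gives

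$$
\Pr\big[\mathbb P^\dagger(C_j)>\mathbb P^\star(C_j)+2\eta\big]\le e^{-2S\eta^2}.
$$

Summing over $j$ bounds the failure probability by $S^me^{-2S\eta^2}\le e^{-S\eta^2}\le e^{-St}=\delta/4$, which proves the claim.

With probability at least $1-\delta/2$, the claim and (EC.2) both hold, and neither involves $\lambda$ or $g$. The right side of (EC.1) is then at most $\lambda\big(4T\eta+2(1+\varpi)t\big)=\lambda\rho$. $\square$

### EC.1.2 Proof of Theorem 1

The last term of (3), including its sign, equals $\min_{I\subseteq[N]}\sum_{n\in I}(h_n+\alpha_n)(\underline d_n+r_n-x_n)$. Hence

$$
\Pi(\underline\Theta,\Theta,x,y,z)=\min_{I\subseteq[N]}\{u_{y,I}(z)+b_I\}, \tag{EC.3}
$$

where $b_I$ does not depend on $z$, and $u_{y,I}$ is a linear function determined by $y$, $I$, the true parameters, and the price and cost vectors. Inventory and covariates enter only through $b_I$. We apply Proposition 1 to the $m=4^N+1$ nonrandom functions consisting of all $u_{y,I}$ and the norm $\|\cdot\|$, and we work on its event.

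Fix covariates, an estimate, a target, and a feasible solution $(\hat x,\hat y,\kappa)$. Put

$$
f(z)=\Pi(\underline\Theta,\Theta,\hat x,\hat y,z),\qquad\lambda=\kappa(1+L\Gamma_1),\qquad\tau_0=\tau-\kappa R\Gamma_1 .
$$

*Step 1: Shift the errors.* Let $\underline E=\underline\Theta-\hat{\underline\Theta}$ and $E=\Theta-\hat\Theta$. For $w=(\xi,\underline\epsilon,\epsilon)\in\mathcal Z$, define

$$
w'=w+\big(0,\ \underline E(\underline v;\hat y\odot\xi),\ E(v;\hat y\odot\xi)\big).
$$

Then $w'\in\mathcal Z$, because $\mathcal Z$ does not restrict the errors. The estimated model at $w'$ has the same clicks, net demand, and returns as the true model at $w$, so $\Pi(\hat{\underline\Theta},\hat\Theta,\hat x,\hat y,w')=f(w)$.

The residual points satisfy $\hat z_s=z_s+(0,\underline E\,\underline\phi_s,E\phi_s)$. Also,

$$
(v;\hat y\odot\xi)-\phi_s=\psi_s+\big(0;\hat y\odot(\xi-\hat\xi_s)\big),
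$$

and the last vector has $\Sigma^{-1}$-norm at most $\sqrt{\|\Sigma^{-1}\|}\,\|w-z_s\|$. The same holds for the underlined quantities. Applying (1) to the two error blocks gives

$$
\|w'-\hat z_s\|\le(1+L\Gamma_1)\|w-z_s\|+R\Gamma_1 .
$$

Given $w_1,\dots,w_S\in\mathcal Z$, take $\mathbb P$ in (ETR) to be the empirical distribution of $w_1',\dots,w_S'$. Since $\Delta(\mathbb P,\hat{\mathbb P})\le\frac1S\sum_s\|w_s'-\hat z_s\|$, we obtain

$$
\frac1S\sum_{s\in[S]}\big(f(w_s)+\lambda\|w_s-z_s\|\big)\ge\tau_0\qquad\text{for all }w_1,\dots,w_S\in\mathcal Z. \tag{EC.4}
$$

*Step 2: Cap the profit.* Fix $w\in\mathcal Z$. In (EC.4), let each $w_s$ be $z_s$ or $w$, whichever gives the smaller summand. As $\|w-z_s\|\le\|w\|+\|z_s\|$,

$$
\frac1S\sum_{s\in[S]}\min\big\{f(z_s),\ f(w)+\lambda\|w\|+\lambda\|z_s\|\big\}\ge\tau_0 .
$$

It follows that $a:=\inf_{w\in\mathcal Z}\{f(w)+\lambda\|w\|\}$ is finite. Passing to the infimum over $w$ gives

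$$
a+\mathbb E_{\mathbb P^\dagger}[g]\ge\tau_0,\qquad\text{where}\quad g(z):=\min\{f(z)-a,\ \lambda\|z\|\}.
$$

By the definition of $a$, we have $f(z)-a\ge-\lambda\|z\|$, so $|g(z)|\le\lambda\|z\|$ on $\mathcal Z$. By (EC.3),

$$
\{g\ge\theta\}=\big\{z\in\mathcal Z:\ \lambda\|z\|\ge\theta,\ \ u_{\hat y,I}(z)\ge\theta+a-b_I\ \text{ for all }I\subseteq[N]\big\}.
$$

This is an orthant: the functions $u_{y,I}$ with $y\ne\hat y$ receive the threshold $-\infty$, and if $\lambda=0$ the norm receives the threshold $-\infty$ or $+\infty$. Proposition 1 and the inequality $a+g\le f$ now yield

$$
\tau_0\ \le\ a+\mathbb E_{\mathbb P^\dagger}[g]\ \le\ a+\mathbb E_{\mathbb P^\star}[g]+\lambda\rho\ \le\ \mathbb E_{\mathbb P^\star}[f]+\lambda\rho ,
$$

which is (5).

*Step 3: Recover the original form.* On $(0,1]$, the function $t^{1/6}\log^{3/2}(e/t)$ has maximum $27e^{-4/3}<8$, attained at $t=e^{-8}$. Thus (4) gives $\rho\le Kt^{1/3}$ for $t\le1$ and $\rho\le Kt^{1/q}$ for $t>1$. Our constants give $\omega=K^{\bar q}t\ge t$, so there are three cases:

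- If $\omega\le1$, then $\rho\le Kt^{1/3}\le\omega^{1/3}\le\omega^{1/(3N)}$.
- If $t\le1<\omega$, then $\rho\le Kt^{1/\bar q}=\omega^{1/\bar q}\le\omega^{1/q}$.
- If $t>1$, then $\rho\le Kt^{1/q}\le\omega^{1/q}$.

In each case $\rho\le\Gamma_2$. Since $D\ge1$,

$$
R\Gamma_1+(1+L\Gamma_1)\rho\le(D+L\Gamma_1)(R\Gamma_1+D\Gamma_2),
$$

and (6) follows from (5). $\square$
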